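# Square-Summable Tolerances in a Nested Proximal Algorithm for Monotone Ky Fan Inequalities and Their Failure under Over-Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurately the subproblems must be solved in the nested proximal algorithm of Muu and Quoc for monotone Ky Fan inequalities of Lipschitz type. The parameters are constant and the tolerances $\varepsilon_k$ decrease to zero. If the inner stepsize $\rho$ is at most 1, the algorithm converges weakly on every solvable problem if and only if $\sum\varepsilon_k^2<\infty$. Thus the classical summability condition can be relaxed without a correction step, but the published claim that $\varepsilon_k\to0$ suffices is false. If $\rho>1$ and $k(\varepsilon_k/\varepsilon_{k+1}-1)$ has a limit, the exact condition is $\sum\varepsilon_k<\infty$. The counterexamples are monotone Lipschitz variational inequalities in $\mathbb R^3$ and $\mathbb R^4$.

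**Keywords** Ky Fan inequality · Proximal point algorithm · Nonsummable errors · Warm start · Over-relaxation

## 1 Introduction

Given a nonempty closed convex subset $C$ of a real Hilbert space $\mathcal H$ and a monotone bifunction $f:C\times C\to\mathbb R$, the Ky Fan inequality [1, 2] is the problem

$$\text{(P)}\qquad\text{Find }x^*\in C\text{ with }f(x^*,y)\ge0\quad\text{for every }y\in C.$$

The proximal point method [3, 4] replaces (P) by a sequence of strongly monotone problems. If the $k$th is solved to within distance $\varepsilon_k$, weak convergence is guaranteed by Rockafellar's condition $\sum\varepsilon_k<\infty$. For arbitrary errors nothing weaker will do: take $f=0$ on $\mathbb R$ and $x^{k+1}=x^k+\varepsilon_k$ (see also [5]).

Summability remains the standard hypothesis when the approximate proximal point is accepted as it stands [6]. Approximate solutions can be obtained under nonsummable errors [7], and relative errors are allowed if a correction step is added [8]. Another approach prescribes the number of inner fixed-point iterations. Two undamped iterations give the extragradient method [9, 10], and logarithmically many are used in [11].

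Following the scheme of [12] for variational inequalities, Muu and Quoc [13] solve each subproblem by a linearly convergent inner loop, started at the current iterate and stopped at accuracy $\varepsilon_k$. Their Theorem 5.1 asserts weak convergence whenever $\varepsilon_k\searrow0$. Its proof treats the exact solutions of the subproblems as an exact proximal sequence. They do not form one, because the subproblems are centered at the inexact iterates.

The example $f=0$ does not refute the assertion, however, since the inner loop solves that problem exactly. The errors in [13] are generated by the problem itself. This raises a question that we have not found in the literature: *for which tolerances does this algorithm actually converge?*

Fix the parameters of the algorithm (Sect. 2), including a constant inner stepsize $\rho\in(0,2)$. Call a positive sequence $\varepsilon_k\searrow0$ *safe* if the iterates converge weakly to a solution for every problem satisfying Assumption A below and every starting point.

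**Theorem 1.1**

(i) *If $\rho\le1$, then $\{\varepsilon_k\}$ is safe if and only if $\sum\varepsilon_k^2<\infty$.*

(ii) *If $\rho>1$ and $k(\varepsilon_k/\varepsilon_{k+1}-1)$ has a finite or infinite limit, then $\{\varepsilon_k\}$ is safe if and only if $\sum\varepsilon_k<\infty$.*

For $\varepsilon_k=(k+1)^{-p}$, the critical exponent therefore jumps from $1/2$ to $1$ as $\rho$ passes 1. The cause is the sign of the weights with which the inner loop combines its subgradients. Nonnegative weights play a similar role in the algebraic stability of Runge–Kutta methods [14].

Section 2 recalls the algorithm. Section 3 proves convergence for square-summable tolerances, and Sect. 4 shows that this condition is necessary. Section 5 treats $\rho>1$ and completes the proof of Theorem 1.1.

## 2 The Nested Algorithm

Fix $L_1,L_2>0$. The following hypotheses are in force throughout.

**Assumption A** Problem (P) has a solution. For all $x,y\in C$, we have $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. The function $f(x,\cdot)$ is closed, convex and subdifferentiable, and $f(\cdot,y)$ is upper hemicontinuous. Mastroeni's Lipschitz-type condition [15] holds:

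$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2,\qquad\forall x,y,z\in C.\tag{1}$$

The algorithm is Algorithm A4 of [13] with a constant inner stepsize.

**Algorithm NP** (Nested Proximal Algorithm)

*Initialization.* Take $x^0\in C$, tolerances $\varepsilon_k>0$, and $c,t,\rho>0$ such that

$$cL_1+\frac1{4t}<1,\qquad\rho\le\frac1{2(cL_2+t)}.\tag{2}$$

Put $r:=\sqrt{1-2\rho(1-cL_1-1/(4t))}\in(0,1)$ and $\beta:=(1-r)/r$.

*Iteration $k=0,1,\dots$* Set $y_0:=x^k$. For $j=1,2,\dots$, do the following.

*Step 1.* Compute
$$y_j:=\operatorname*{argmin}_{y\in C}\Big\{\rho\big[cf(y_{j-1},y)+\langle y_{j-1}-x^k,y-y_{j-1}\rangle\big]+\tfrac12\|y-y_{j-1}\|^2\Big\}.$$

*Step 2.* If $\|y_j-y_{j-1}\|\le\beta\varepsilon_k$, set $J=J_k:=j$ and $x^{k+1}:=y_J$, and pass to iteration $k+1$.

Condition (2) forces $\rho<2$, and any $\rho\in(0,2)$ is allowed for suitable $c$ and $t$. Replacing $f,L_1,L_2$ by $cf,cL_1,cL_2$, we assume from now on that $c=1$. We write $q:=1-\rho\in(-1,1)$.

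For $x\in\mathcal H$, let $Rx$ be the unique point of $C$ satisfying

$$f(Rx,p)\ge\langle x-Rx,p-Rx\rangle,\qquad\forall p\in C.\tag{3}$$

The mapping $R$ is well defined and firmly nonexpansive, and its fixed points are the solutions of (P) [16]. Put

$$a^k:=x^k-Rx^k,\qquad d_k:=\|a^k\|,\qquad e_j:=y_j-Rx^k,\qquad\Delta_j:=y_j-y_{j-1}.$$

We use the following result, which is unaffected by the gap described above.

**Lemma 2.1** ([13, Corollary 2.1 and Lemma 5.1]) *For $j\ge1$, we have $\|e_j\|\le r\|e_{j-1}\|$.*

Hence each inner loop is finite, and

$$\|e_j\|\le r^jd_k,\qquad\|\Delta_j\|\le2r^{j-1}d_k,\qquad\|e_J\|\le\varepsilon_k,\qquad\|e_{J-1}\|\le\varepsilon_k/r.\tag{4}$$

Define

$$v_j:=(qy_{j-1}+\rho x^k-y_j)/\rho=a^k+(qe_{j-1}-e_j)/\rho.\tag{5}$$

The optimality condition in Step 1 reads

$$f(y_{j-1},p)\ge f(y_{j-1},y_j)+\langle v_j,p-y_j\rangle,\qquad\forall p\in C.\tag{6}$$

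Solving the recursion (5) gives

$$x^k-y_j=\sum_{l=1}^j\rho q^{j-l}v_l.\tag{7}$$

The weights in (7) are nonnegative for all $j$ exactly when $\rho\le1$.

*Remark 2.1* Let $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is monotone and Lipschitz with constant at most $2\sqrt{L_1L_2}$. Then Assumption A holds whenever a solution exists, and Step 1 becomes

$$y_j=P_C\big(qy_{j-1}+\rho x^k-\rho F(y_{j-1})\big).\tag{8}$$

## 3 Convergence with Square-Summable Tolerances

The usual estimate of $\|x^{k+1}-x^*\|^2$ contains the first-order error $2\varepsilon_k\|x^k-x^*\|$. We replace it by the squares of

$$\delta_k:=\varepsilon_k+\|a^{k+1}-a^k\|.$$

**Lemma 3.1** *If $\sum\varepsilon_k^2<\infty$, then $\sum\delta_k^2<\infty$.*

*Proof* Let $b:=a^{k+1}-a^k$. Since $I-R$ is firmly nonexpansive, (4) gives

$$\|b\|^2\le\langle b,x^{k+1}-x^k\rangle\le-\langle b,a^k\rangle+\varepsilon_k\|b\|.$$

Therefore

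$$d_{k+1}^2\le d_k^2-\|b\|^2+2\varepsilon_k\|b\|\le d_k^2-\tfrac12\|b\|^2+2\varepsilon_k^2.$$

Summation over $k$ proves the lemma. □

**Lemma 3.2** *Let $\rho\le1$. There are an integer $m\ge1$ and constants $\kappa,K_0>0$, depending only on $L_1,L_2,t,\rho$, such that for every solution $x^*$ and every $k\ge m$,*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\kappa d_k^2+K_0\sum_{l=k-m}^k\delta_l^2.\tag{9}$$

*Proof* Write $a=a^k$, $d=d_k$, $\delta=\sum_{l=k-m}^k\delta_l$, and

$$D:=\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2.$$

The letter $K$ denotes constants that depend only on $L_1,L_2,t,\rho$. In particular, they do not depend on $m$ or on the number $M\ge4$ chosen below.

Let $y_{-1}$ and $v_0$ be the point $y_{J-1}$ and the vector $v_J$ of iteration $k-1$. Then (6) also holds for $j=0$, and $\|\Delta_0\|\le\beta\delta$. By (4) and (5), $\|v_j\|\le K(d+\delta)$ for $0\le j\le J$.

As in the analysis of extragradient methods [10], apply (1) to $y_{j-2},y_{j-1},y_j$ and then use (6) at index $j-1$. For $1\le j\le J$, this gives

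$$-f(y_{j-1},y_j)\le-\langle v_{j-1},\Delta_j\rangle+L_1\|\Delta_{j-1}\|^2+L_2\|\Delta_j\|^2\le Kr^j(d+\delta)^2.\tag{10}$$

Monotonicity gives $f(y_{j-1},x^*)\le0$, so (6) yields $\langle v_j,x^*-y_j\rangle\le-f(y_{j-1},y_j)$. Since the weights in (7) are nonnegative,

$$\begin{aligned}D&=-\|x^k-y_J\|^2+2\langle x^k-y_J,x^*-y_J\rangle\\&\le-\|x^k-y_J\|^2+2\sum_{j=1}^J\rho q^{J-j}\big[\langle v_j,y_j-y_J\rangle-f(y_{j-1},y_j)\big].\end{aligned}\tag{11}$$

Put $\bar r:=\max\{q,r\}<1$. From (4), (10) and (11), there is a constant $K_1$ of the same kind as $K$ such that

$$D\le-\|x^k-y_J\|^2+K_1J\bar r^J(d+\delta)^2.\tag{12}$$

If $d\le M\delta$, then (12) gives $D\le-d^2+KM^2\delta^2$, which implies (9) for any $\kappa\le1$. Assume therefore that $d>M\delta$. Then $\|x^k-y_J\|\ge(1-1/M)d$.

*Case $\rho=1$.* Take $m=1$ and $M>1/r$. By (4), $J\ge2$ and $\|\Delta_{J-1}\|\le d+\delta/r$. Only the term $j=J$ remains in (11), and $\|\Delta_J\|\le\beta\delta$. The first inequality of (10) gives

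$$D\le(2L_1-1+K/M)d^2.$$

Here (2) forces $t<1/2$, and hence $L_1<1/2$. A large $M$ gives (9).

*Case $\rho<1$.* Choose $J_0$ such that $4K_1j\bar r^j\le1/4$ for all $j\ge J_0$. If $J\ge J_0$, then (12) gives $D\le-d^2/4$. It remains to show that the inner loop cannot stop earlier. We do this by testing (6) at a proximal point computed $m$ iterations before.

Take $m\ge3$ and $M=m+1$. Put $z:=Rx^{k-m}$ and $a':=a^{k-m}$. Then $\|a'-a\|\le\delta$, and

$$z-Rx^k-ma=\sum_{l=k-m+1}^k\big[(Rx^{l-1}-x^l)+(a^l-a)\big]$$

has norm at most $(m+1)\delta\le d$. Thus $\|z-y_j-ma\|\le2d$.

By (3) and monotonicity, $f(y_{j-1},z)\le\langle a',z-y_{j-1}\rangle$. Hence (6) and (10) give

$$\langle v_j-a',z-y_j\rangle\le\langle a',\Delta_j\rangle-f(y_{j-1},y_j)\le Kd^2.$$

It follows that

$$m\langle v_j-a,a\rangle\le Kd^2+2d\|v_j-a'\|+m\delta d\le Kd^2.$$

By (5), this means $\langle e_j,a\rangle\ge q\langle e_{j-1},a\rangle-\rho Kd^2/m$. Since $e_0=a$, we obtain

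$$(q^J-K/m)d^2\le\langle e_J,a\rangle\le\varepsilon_kd\le d^2/m.$$

Thus $q^J\le(K+1)/m$. Choosing $m>(K+1)q^{-J_0}$ ensures $J>J_0$. □

The next theorem does not require the tolerances to be monotone.

**Theorem 3.1** *Suppose that $\rho\le1$ and $\sum\varepsilon_k^2<\infty$. Then $\sum d_k^2<\infty$, and $\{x^k\}$ converges weakly to a solution of* (P).

*Proof* By Lemmas 3.1 and 3.2, $\sum d_k^2<\infty$ and $\|x^k-x^*\|$ converges for every solution $x^*$. Since $R$ is nonexpansive and $x^k-Rx^k\to0$, every weak cluster point is a fixed point of $R$. Opial's lemma [17] completes the proof. □

**Corollary 3.1** *Let $\rho\le1$ and $\varepsilon_k=1/(\sqrt{k+2}\,\log(k+2))$. Then $\{x^k\}$ converges weakly to a solution, $\min_{k<n}d_k=o(n^{-1/2})$, and the first $n$ inner loops have average length $O(\log\log n)$.*

*Proof* The first two claims follow from Theorem 3.1. By (4), $J_k\le K[1+\log(1+d_k^2/\varepsilon_k^2)]$. Concavity of the logarithm now gives

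$$\frac1n\sum_{k<n}J_k\le K\Big[1+\log\Big(1+\frac{\sum_kd_k^2}{n\varepsilon_n^2}\Big)\Big]=O(\log\log n).\qquad\square$$

## 4 Necessity of Square Summability

One problem defeats all nonincreasing tolerance sequences that are not square summable. A rotation keeps the iterates at a distance of order at least $\varepsilon_k$ from a ray of solutions, and a convex potential turns this distance into a drift along the ray.

Write $x=(w,s)\in\mathbb C\times\mathbb R=\mathbb R^3$. For $\omega>0$ and $\mu:=\rho\omega^2/2$, define

$$C:=\{s\ge1\},\qquad F(x):=(\mathrm i\omega w,0)+\mu\nabla(\|x\|-s).\tag{13}$$

The mapping $F$ is monotone and $(\omega+\mu)$-Lipschitz on $C$, and it vanishes where $w=0$. So Assumption A holds for small $\omega$.

**Theorem 4.1** *Let the parameters satisfy* (2). *For all sufficiently small $\omega$, Algorithm NP applied to* (13) *generates an unbounded sequence whenever $w^0\ne0$, the tolerances are nonincreasing, and $\sum\varepsilon_k^2=\infty$.*

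*Proof* We have $F(x)=(\alpha(x)w,-\pi(x))$, where

$$\alpha(x)=\mathrm i\omega+\frac\mu{\|x\|},\qquad\pi(x)=\frac{\mu|w|^2}{\|x\|(\|x\|+s)}\le\mu\min\{1,|w|\}.$$

Choose $\gamma\in(0,1/2)$, independently of $\omega$, so that $|w'-w|\le\gamma|w|$ and $|s'-s|\le\gamma s$ imply

$$|\pi(x')-\pi(x)|\le\tfrac14(1-|q|)^2\pi(x).\tag{14}$$

Take $\omega$ so small that

$$3\mu\le\gamma,\qquad\rho(\omega+2\mu)(1+\gamma)\le(1-|q|)\gamma.$$

Let $x^k=x=(w,s)$ and $y_j=(w_j,s_j)$. We claim that, for $j\ge1$, the projection in (8) is inactive and

$$|w_j-w|\le\gamma|w|,\qquad\tfrac12(1-|q|)\pi(x)\le s_j-s\le3\pi(x).\tag{15}$$

Suppose that this holds for the earlier indices. Before projection,

$$w_j-w=q(w_{j-1}-w)-\rho\alpha(y_{j-1})w_{j-1},\qquad s_j-s=\sum_{l=1}^j\rho q^{j-l}\pi(y_{l-1}).$$

The first identity gives the first bound in (15). By (14), the sum differs from $(1-q^j)\pi(x)$ by at most $\frac12(1-|q|)\pi(x)$, which gives the other bounds. As $s_j\ge s\ge1$, the projection is inactive, and the claim follows.

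Next, $\|\Delta_1\|=\rho\|F(x)\|\le|w|$. If $|w^k|\le\beta\varepsilon_k$, then $J=1$ and

$$|w^{k+1}|^2=|1-\rho\alpha(x^k)|^2|w^k|^2\ge(1-2\rho\mu+\rho^2\omega^2)|w^k|^2=|w^k|^2.$$

Otherwise, (15) gives $|w^{k+1}|\ge\beta\varepsilon_k/2$. By induction,

$$|w^k|\ge\min\{|w^0|,\beta\varepsilon_k/2\},$$

so $\sum|w^k|^2=\infty$. If $\|x^k\|\le N$ for all $k$, then (15) gives

$$s^{k+1}-s^k\ge\frac{(1-|q|)\mu}{4N^2}|w^k|^2.$$

Hence $s^k\to\infty$, a contradiction. □

*Remark 4.1* With $\varepsilon_k=(k+1)^{-1/2}$, problem (13) is a counterexample to [13, Theorem 5.1] for every admissible choice of constant parameters.

## 5 Over-Relaxed Inner Loops

Let $\rho>1$. An inner loop of length two now gives $v_1$ a negative weight in (7). If $v_1$ contains an outward normal to $C$, that term pulls the iterate toward the boundary. We show that this can hold the iterates near the boundary forever, although $-F$ points inward.

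**Theorem 5.1** *Let the parameters satisfy* (2) *with $\rho>1$. Suppose that $\{\varepsilon_k\}$ is nonincreasing and*

$$\sum\varepsilon_k=\infty,\qquad\sum\varepsilon_k^2<\infty,\qquad\limsup_{k\to\infty}k(\varepsilon_k/\varepsilon_{k+1}-1)\le1.\tag{16}$$

*Then there are a monotone Lipschitz variational inequality in $\mathbb R^4$ satisfying Assumption A, with solution set $X^*$, and a starting point such that*

$$\|x^k\|\to\infty,\qquad\liminf_{k\to\infty}\operatorname{dist}(x^k,X^*)\ge1.$$

We first construct a potential whose gradient decays faster than the tolerances along the trajectory. In the construction and in Lemma 5.1, $K$ denotes constants depending on $\{\varepsilon_k\}$.

Extend $\varepsilon_k$ to a piecewise linear function $\varepsilon(\theta)$ on $[1,\infty)$. By (16) and monotonicity,

$$\theta^{-1-o(1)}\le\varepsilon(\theta)\le K\theta^{-1/2},\qquad|\varepsilon'(\theta)|\le K\varepsilon(\theta)/\theta\quad\text{a.e.}\tag{17}$$

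Define

$$b_0(\theta):=\min\{\varepsilon(\theta),1/\theta\},\qquad U(\theta):=1+\int_1^\theta b_0,\qquad S:=1+\log U,\qquad b:=S'=b_0/U.$$

We have $U(\theta)\to\infty$. This is clear if $\varepsilon(\theta)\le1/\theta$ eventually. Otherwise there are arbitrarily large $\theta$ with $b_0\ge1/\theta$ on $[\theta/2,\theta]$, which again gives divergence.

Thus $S$ increases from $1$ to $\infty$. The function $b$ is decreasing and locally Lipschitz. Since $U\le1+\log\theta$, (17) gives

$$S(\theta)\le1+\log\theta,\qquad\theta^{-1-o(1)}\le b(\theta)\le1/\theta,\qquad|b'(\theta)|\le Kb(\theta)/\theta\quad\text{a.e.}\tag{18}$$

Define $B$ on $[1,\infty)$ by $B(S(\theta)):=b(\theta)$. For $\sigma\ge1$, $z\le1$ and $s\ge1$, set

$$G(\sigma):=\sigma B(\sigma)+\int_\sigma^\infty B,\qquad\varphi(z,s):=\int_1^\infty(\tau z-s)_+|B'(\tau)|\,d\tau.$$

**Lemma 5.1**

(i) *$G$ is nonincreasing, $0<B\le G$, and $G(S(\theta))=o(b_0(\theta))$ as $\theta\to\infty$.*

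(ii) *As $\theta\to\infty$, $B(\sigma)=(1+o(1))b(\theta)$ uniformly for $S(\theta)\le\sigma\le S(\theta)+\theta^{-1/7}$.*

(iii) *The function $\varphi$ is convex. Its gradient is $(G(s/z),-B(s/z))$ for $z>0$ and zero for $z\le0$. The Lipschitz constant of $\nabla\varphi$ on $\{z\le1,\ s\ge\bar s\}$ tends to zero as $\bar s\to\infty$.*

*Proof* (i) We have $G'(\sigma)=\sigma B'(\sigma)\le0$ and

$$\int_{S(\theta)}^\infty B=\int_\theta^\infty b^2\le\int_0^\infty\min\{b(\theta),1/\tau\}^2\,d\tau=2b(\theta).$$

Hence $G(S(\theta))\le b_0(\theta)(3+\log U)/U=o(b_0(\theta))$.

(ii) Put $\theta':=\theta+\theta^{13/14}$. By (18), $b(\theta')/b(\theta)\to1$ and $S(\theta')-S(\theta)\ge\theta^{-1/14-o(1)}$. The claim follows because $B$ is monotone.

(iii) The integrand is convex in $(z,s)$. Differentiation and integration by parts give the gradient, which is continuous by (i). For $z>0$ and $\sigma=s/z$, its Jacobian has norm at most $4\sigma^3|B'(\sigma)|$ almost everywhere. At $\sigma=S(\theta)$ we have $|B'|=|b'|/b$, so this bound is at most $K(1+\log\theta)^3/\theta$. □

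*Proof of Theorem 5.1* Write $x=(w,z,s)\in\mathbb C\times\mathbb R^2$, and define

$$C:=\{z+\eta|w|\le1,\ s\ge S(n^3)\},\qquad F(x):=(\mathrm i\omega w,\nabla\varphi(z,s)).$$

We choose $\omega>0$, then a small $\eta>0$, and then a large integer $n$. Put

$$g:=|1-\mathrm i\rho\omega|,\qquad h:=|1-\rho^2\omega^2-\mathrm i\rho(2-\rho)\omega|.$$

Then $g^2=1+\rho^2\omega^2$ and $h^2=1-[2-(2-\rho)^2]\rho^2\omega^2+\rho^4\omega^4$. Since $1<\rho<2$, we can fix a small $\omega\le\sqrt{L_1L_2}$, and then a small $\gamma>0$, such that

$$(1+\gamma)gh<1,\qquad1+\gamma<g^2h,\qquad|q-\mathrm i\rho\omega|Z<1,\qquad\text{where }Z:=(1+\gamma/2)g.\tag{19}$$

Below, the constants in $O(\eta)$ and $O(\eta^2)$ depend only on $\rho,\omega,\gamma$. The symbol $o(1)$ refers to $n\to\infty$ with $\eta$ fixed, uniformly in $k$.

The mapping $F$ is monotone and vanishes at $(0,0,s)$. By Lemma 5.1(iii), Assumption A holds for large $n$. If $x\in C$ has $z>0$, then

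$$\langle F(x),(0,0,s)-x\rangle=-zG(s/z)<0.$$

Thus $X^*\subset\{z\le0\}$, and it suffices to show that $z^k\to1$ and $s^k\to\infty$.

Set $\ell_k:=\beta\varepsilon_k/(\rho\omega)$ and start from

$$w^0:=g^{-n}\ell_n,\qquad z^0:=1-\eta\ell_n,\qquad s^0:=S(n^3).$$

Define $u_k,\zeta_k,\theta_k$ by

$$|w^k|=u_k\ell_k,\qquad z^k=1-\eta\zeta_k\ell_k,\qquad s^k=S(\theta_k).$$

Feasibility gives $u_k\le\zeta_k$. With $\nu:=\rho(2-\rho)/2$, we prove by induction on $k$ that

$$n^3+\nu k\le\theta_k\le n^3+3k\qquad(k\ge0),\tag{20}$$

$$h/2\le u_k\le\zeta_k\le Z\qquad(k\ge n).\tag{21}$$

These bounds imply the theorem. Write $\bar k:=\max\{k,n\}$.

*Step 1: Size of the gradient.* At points with $s\ge s^k$, both components of $\nabla\varphi$ are at most $G(s^k)$ in absolute value. By (17) and (20), $b_0(\theta_k)\le\varepsilon(\nu\bar k)$ is at most a constant times $\varepsilon_{\bar k}$. Lemma 5.1(i) and (17) therefore give, for large $n$,

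$$G(s^k)\le\eta^2\ell_{\bar k},\qquad nG(s^0)\le n^{-2}=o(\ell_n).\tag{22}$$

*Step 2: The first $n$ iterations.* For $k<n$, we have inductively $|w^k|=g^{k-n}\ell_n$ and $z^k\le1-\eta\ell_n$. The projection in the first inner step is inactive, and

$$\|\Delta_1\|\le\rho\omega\ell_n/g+2\rho G(s^0)\le\beta\varepsilon_k.$$

So $J=1$, the modulus $|w|$ is multiplied by $g$, and $z$ decreases by at most $\rho G(s^0)$. By (22), $u_n=1$ and $\zeta_n=1+o(1)\le g$.

*Step 3: A later iteration.* Let $k\ge n$, and write $u=u_k$, $\zeta=\zeta_k$. The projection of $(\hat w,\hat z)$ onto $\{z+\eta|w|\le1\}$ is

$$\Big(\hat w-\eta\chi\frac{\hat w}{|\hat w|},\ \hat z-\chi\Big),\qquad\chi:=\frac{(\hat z+\eta|\hat w|-1)_+}{1+\eta^2},$$

provided $\eta\chi\le|\hat w|$. In the coordinates $\hat u=|\hat w|/\ell_k$ and $\hat\zeta=(1-\hat z)/(\eta\ell_k)$, it replaces $\hat\zeta$ by $\max\{\hat\zeta,\hat u\}+O(\eta^2)$ and moves $\hat w$ by $O(\eta^2)\ell_k$. The proviso holds in both applications below, by (21).

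In the first inner step, $\hat w=(1-\mathrm i\rho\omega)w^k$, and $\hat\zeta=\zeta+O(\eta)$ by (22). Thus $y_1$ has $\zeta$-coordinate $\max\{\zeta,gu\}+O(\eta)$, and

$$\|\Delta_1\|=(u+O(\eta))\beta\varepsilon_k.$$

If a second step is taken, (8) gives

$$\hat w=\big(1-\rho^2\omega^2-\mathrm i\rho(2-\rho)\omega\big)w^k+O(\eta^2)\ell_k,\qquad\hat\zeta=\zeta-(\rho-1)(gu-\zeta)_++O(\eta).$$

In this case $\|\Delta_2\|=(|q-\mathrm i\rho\omega|u+O(\eta))\beta\varepsilon_k$, which is less than $\beta\varepsilon_k$ by (19) and (21). Hence $J\le2$.

For large $n$, we also have $1\le\ell_k/\ell_{k+1}\le1+\eta$. There are thus two possibilities.

- If $J=1$, then $u\le1+O(\eta)$ and
$$u_{k+1}=gu+O(\eta),\qquad\zeta_{k+1}=\max\{\zeta,gu\}+O(\eta).$$
- If $J=2$, then $u\ge1-O(\eta)$ and
$$u_{k+1}=hu+O(\eta),\qquad\zeta_{k+1}=\max\{\zeta-(\rho-1)(gu-\zeta)_+,\ hu\}+O(\eta).$$

*Step 4: Proof of* (21). For small $\eta$, both possibilities preserve $u\ge h/2$. Call an iteration *good* if $u\ge1+\gamma$. A good iteration has $J=2$.

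There is an integer $N$, independent of $\eta$ and $n$, such that any $N$ consecutive iterations covered by Step 3 contain a good one. Indeed, $u$ grows by a factor of at least $\sqrt g$ while $J=1$, so an iteration with $J=2$ occurs within a bounded time. If it is not good, (19) shows that the next two iterations have $J=1$. The one after them has $u\ge g^2h-O(\eta)>1+\gamma$, and so it is good.

Put $Z':=Z-(\rho-1)g\gamma/2$. Then $hZ<g<Z'<Z$. Every iteration satisfies

$$\zeta_{k+1}\le\max\{\zeta_k,g\}+O(\eta).$$

In a good iteration, $gu-Z\ge g\gamma/2$. Since $\zeta-(\rho-1)(gu-\zeta)_+$ increases with $\zeta$ and $\zeta\le Z$, we then have $\zeta_{k+1}\le Z'+O(\eta)$.

Together with $\zeta_n\le g$, these facts give $\zeta_{k+1}\le Z'+N\,O(\eta)$. This is at most $Z$ for small $\eta$.

*Step 5: Proof of* (20). In every iteration, Steps 2 and 3 show that $y_0$ and $y_1$ satisfy

$$0\le1-z\le O(\eta)\ell_{\bar k},\qquad s^k\le s\le s^k+2b(\theta_k).$$

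By (20), $\theta_k\le4\bar k^3$. Hence (17) bounds $\ell_{\bar k}$ by a constant times $\theta_k^{-1/6}$. In view of (18), both points have

$$s^k\le s/z\le s^k+\theta_k^{-1/7}$$

for large $n$. Lemma 5.1(ii) gives $B(s/z)=(1+o(1))b(\theta_k)$ at both. It follows from (8) that

$$s^{k+1}-s^k=\begin{cases}(\rho+o(1))\,b(\theta_k),&J=1,\\(\rho(2-\rho)+o(1))\,b(\theta_k),&J=2.\end{cases}$$

In particular, the lower bound on $s$ is inactive. By (18), $S(\theta_k+\tau)-S(\theta_k)=(\tau+o(1))b(\theta_k)$ uniformly for $0\le\tau\le3$. Hence $\nu\le\theta_{k+1}-\theta_k\le3$, and the induction is complete. □

*Proof of Theorem 1.1* Part (i) follows from Theorems 3.1 and 4.1.

For part (ii), summable tolerances are safe by (4) and Rockafellar's theorem [3, Theorem 1], applied to the maximal monotone operator $R^{-1}-I$. Suppose that $\sum\varepsilon_k=\infty$. If also $\sum\varepsilon_k^2=\infty$, Theorem 4.1 applies. Otherwise, Raabe's test shows that the limit of $k(\varepsilon_k/\varepsilon_{k+1}-1)$ is at most 1, and Theorem 5.1 applies. □

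*Remark 5.1* The regularity hypothesis in Theorem 1.1(ii) covers the usual products of powers and iterated logarithms. Without it, for $\rho>1$, our results show that summability is sufficient and square summability is necessary. We have not decided whether an irregular nonsummable sequence can be safe in that case.

## References

1. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
4. Moudafi, A.: Proximal point algorithm extended to equilibrium problems. J. Nat. Geom. **15**, 91–100 (1999)
5. Pustylnik, E., Reich, S., Zaslavski, A.J.: Convergence to compact sets of inexact orbits of nonexpansive mappings in Banach and metric spaces. Fixed Point Theory Appl., Article ID 528614 (2008)
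6. Li, X., Rockafellar, R.T., Sun, D.: Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519 (2026)
7. Le, B.K., Mordukhovich, B.S., Théra, M.A.: Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536 (2026)
8. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
9. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
10. Quoc, T.D., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
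11. Cevher, V., Piliouras, G., Sim, R., Skoulakis, S.: Min-max optimization made simple: approximating the proximal point method via contraction maps. arXiv:2301.03931 (2023)
12. Anh, P.N., Muu, L.D., Nguyen, V.H., Strodiot, J.J.: Using the Banach contraction principle to implement the proximal point method for multivalued monotone variational inequalities. J. Optim. Theory Appl. **124**, 285–306 (2005)
13. Muu, L.D., Quoc, T.D.: Regularization algorithms for solving monotone Ky Fan inequalities with application to a Nash-Cournot equilibrium model. J. Optim. Theory Appl. **142**, 185–204 (2009)
14. Burrage, K., Butcher, J.C.: Stability criteria for implicit Runge–Kutta methods. SIAM J. Numer. Anal. **16**, 46–57 (1979)
15. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Equilibrium Problems and Variational Models, pp. 289–298. Kluwer, Dordrecht (2003)
16. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
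17. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
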